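# A short proof of the error bound for a hybrid limiting state of charge estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lowest state of charge (SOC) in a lithium-ion battery pack determines how far the pack can be discharged. Khalil, Postoyan, Raël and Nešić estimate it with a two-dimensional hybrid observer. Their setting is a series of first order equivalent circuits that share an open circuit voltage curve, whose slope has a positive lower bound. They prove a practical exponential error bound by non-smooth Lyapunov techniques. We give a short elementary proof in the same setting. The observation is that each reset overwrites the SOC error, so that a scalar comparison on a single interval of flow is enough. The resulting bound is sharper, and its constants do not involve the number of cells. It holds at all times for solutions that start in the flow set. For any other solution it holds everywhere except at the initial hybrid time, where the original bound can fail too.

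## I. Introduction

The cells of a lithium-ion battery pack are never identical, and the cell with the lowest state of charge (SOC) is the first to be at risk during discharge. The SOC is not measured, and one observer per cell may be too costly for a large pack. Cheaper schemes filter an average cell together with deviations from it [2], or try to single out the limiting cells from voltage and current data [3], [4]. Khalil, Postoyan, Raël and Nešić [1] proposed a hybrid scheme of the second kind that comes with an analytical guarantee. It runs an observer for one selected cell and resets the estimate whenever the selection changes. Their main result, [1, Theorem 1], is a practical exponential bound on the error in the minimum SOC.

The proof in [1] uses two non-smooth Lyapunov functions and their Clarke derivatives. The second function requires three cases on flows and two at jumps. Its jump estimate allows an increase, and these increases are summed over the history of the solution. This is the only proof we know of. We recall a later journal article by the same authors on estimating both the minimum and the maximum SOC, but we have not been able to consult it, so our comparisons are with [1].

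In this work, we prove the theorem without a Lyapunov function and without any recursion over the jumps. A reset sets the estimate to a value that is computed from the open circuit voltage (OCV) estimate of the new cell, regardless of the previous SOC error. It therefore suffices to enclose the OCV estimates. We do so in one inequality, which then controls the resets, the flows and the unselected cells. The bound we obtain implies that of [1] term by term. The only hybrid time we exclude is $(0,0)$, and only when the initial state is outside the flow set. That situation is not considered in [1], and we show that the bound can be false there.

The model, the estimator and the error coordinates are those of [1]. So are the remark that the reset is essential and the use of the flow set to pass from the selected cell to the minimum. Bounding a cascade one stage at a time and comparing a solution with a scalar envelope are classical methods, see [5, Lemmas 3.4 and 4.7]. Kant [6] applies comparison to a different reset observer, using a Lyapunov function and induction over the resets. Our contribution is to see that neither is needed for the estimator of [1].

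Section II fixes the notation, and Sections III and IV recall the model and the estimator. Section V contains the results, followed by their proofs. Section VI gives explicit examples, and Section VII concludes.

## II. Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. We consider hybrid systems [7], [8] of the form

$$\dot q=f(q,u)\quad q\in\mathcal C,\qquad\qquad q^+\in G(q)\quad q\in\mathcal D, \tag{1}$$

where the input $u$ is càdlàg, that is, right-continuous with left limits. Given a solution $q$, each non-empty set $I^j:=\{t:(t,j)\in\operatorname{dom}q\}$ is an interval containing its left endpoint $t_j$, and $t_0=0$. We only use the following two properties, which the solutions considered in [1] have.

- If $I^j$ is not a single point, then $q(\cdot,j)$ is locally absolutely continuous, and $\dot q=f(q,u)$ and $q\in\mathcal C$ almost everywhere on $I^j$.
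- If $j\ge1$, then $q(t_j,j-1)\in\mathcal D$ and $q(t_j,j)\in G(q(t_j,j-1))$.

As in [1], $\|v\|_{(t,j)}\ge0$ is the hybrid supremum norm of an arc $v$ up to $(t,j)$. It dominates the essential supremum of $|v|$ over the flow up to that time.

We also need the most basic form of the comparison principle.

**Fact 1.** *Let $g$ be absolutely continuous on $[t',t'']$, with $g(t')\le0$ and $\dot g\le0$ almost everywhere on $\{g>0\}$. Then $g\le0$.* □

Indeed, if $g(t)>0$ and $r$ is the last zero of $g$ before $t$, then $g(t)=\int_r^t\dot g\le0$, a contradiction.

## III. Battery pack modeling

The pack consists of $N\ge1$ cells in series, carrying the current $u$. We abbreviate the symbols $SOC_i$, $U_{RC,i}$ and $V_{OCV}$ of [1] to $S_i$, $U_i$ and $V$. Cell $i\in\{1,\dots,N\}$ obeys

$$\dot U_i=-\frac{U_i}{\tau_{d,i}}+\frac{u}{C_{d,i}},\qquad \dot S_i=-\frac{u}{3600Q_i},\qquad y_i=V(S_i)-U_i-R_{\mathrm{int},i}u. \tag{2}$$

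Here $S_i$ is the SOC, $U_i$ is the voltage across the R-C branch, $V$ is the OCV curve and $y_i$ is the measured voltage. We set $U:=(U_1,\dots,U_N)$. The quantity to be estimated is $S_{\min}:=\min_iS_i$.

**Standing Assumption 1 (SA1).** The parameters $\tau_{d,i}$, $C_{d,i}$, $Q_i$ and $R_{\mathrm{int},i}$ are positive constants. The last three are available to the estimator. □

**Standing Assumption 2 (SA2).** The function $V:\mathbb R\to\mathbb R$ is continuous, and there is $a_1>0$ such that

$$V(s+h)\ge V(s)+a_1h\qquad\text{for all }s\in\mathbb R,\ h\ge0. \tag{3}$$

□

Thus $V$ is an increasing bijection. In [1], $V$ is continuously differentiable with $0<a_1\le V'\le a_2$, which implies SA2 with the same $a_1$.

## IV. Hybrid design

We recall the estimator of [1]. Its state consists of a filter variable $\overline U$, the estimate $\hat S$ of $S_{\min}$ and the index $\sigma\in\{1,\dots,N\}$ of the selected cell. Its parameters are $\ell,\tau_d,\varepsilon>0$ and $\mu\in(0,1]$. The estimates of $U_i$ and of $V(S_i)$ are

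$$\hat U_i:=\overline U/C_{d,i},\qquad z_i:=y_i+\hat U_i+R_{\mathrm{int},i}u. \tag{4}$$

### A. Continuous-time dynamics

On flows,

$$\dot{\overline U}=-\frac{\overline U}{\tau_d}+u,\qquad \dot{\hat S}=-\frac{u}{3600Q_\sigma}+\ell\big(z_\sigma-V(\hat S)\big),\qquad\dot\sigma=0. \tag{5}$$

The term $z_\sigma-V(\hat S)$ equals the output error $y_\sigma-\hat y$ of [1], where $\hat y=V(\hat S)-\hat U_\sigma-R_{\mathrm{int},\sigma}u$.

### B. Discrete-time dynamics

At jumps, $\overline U$ and the cell states keep their values, and

$$\sigma^+\in\operatorname*{arg\,min}_{i\ne\sigma}z_i,\qquad V(\hat S^+)=\min_{i\ne\sigma}z_i=z_{\sigma^+}. \tag{6}$$

### C. Switching logic

Let $q$ collect the cell states and $(\overline U,\hat S,\sigma)$. The flow and jump sets are

$$\begin{aligned}
\mathcal C&:=\{q:\ V(\hat S)-\varepsilon\le z_i\ \text{ for all }i\ne\sigma\},\\
\mathcal D&:=\{q:\ V(\hat S)-\varepsilon\le z_i\le V(\hat S)-\mu\varepsilon\ \text{ for some }i\ne\sigma\}.
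\end{aligned} \tag{7}$$

### D. Hybrid model

From now on, (1) denotes the system given by (2) and (4)–(7). With $w_i:=U_i-\hat U_i$, equations (2) and (4) give

$$z_i=V(S_i)-w_i. \tag{8}$$

Hence $z_i$ is a continuous function of $q$ alone, and $\mathcal C$ is closed. Jumps do not affect $S_i$, $U_i$, $w_i$ or $z_i$, so along a solution we regard these as continuous functions of $t$.

## V. Stability guarantees

The results are stated in Section V-A and proved in Section V-B.

### A. Main results

Following [1], let

$$e:=(S_\sigma-\hat S,w_1,\dots,w_N),\qquad d:=\max_i\Big|\frac1{\tau_d}-\frac1{\tau_{d,i}}\Big|,\qquad c_1:=\max\Big\{1,\frac2{a_1}\Big\}.$$

We also set $\beta:=\min\{\ell a_1/2,\,1/\tau_d\}$. Given a solution $q$ to (1), let $E:=|e(0,0)|_\infty$ and $M(t):=\sup_{0\le r<t}|U(r)|_\infty$, with $M(0):=0$.

For the two propositions, fix any càdlàg input, any corresponding solution $q$ and any $(T,J)\in\operatorname{dom}q$. Define the envelope

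$$\rho(t):=c_1E\exp(-\beta t)+\frac{\tau_d}{a_1}\,d\,M(T), \tag{9}$$

which satisfies $\rho\ge0$ and $\dot\rho\le0$. The first proposition encloses the OCV estimates.

**Proposition 1.** *For every cell $i$, on $[0,T]$,*

$$V(S_i-\rho)-\dot\rho/\ell\ \le\ z_i\ \le\ V(S_i+\rho)+\dot\rho/\ell. \tag{10}$$

*In particular, $V(S_i-\rho)\le z_i\le V(S_i+\rho)$.* □

A reset therefore lands within $\rho$ of the SOC of the new cell. The margin $-\dot\rho/\ell$ in (10) allows the observer to remain within $\rho$ of it while $\rho$ shrinks.

**Proposition 2.** *At every $(t,j)\in\operatorname{dom}q$ with $t\le T$, we have $|\hat S-S_\sigma|\le\rho(t)$.* □

In contrast with [1, Proposition 2], this bound has no term in $\varepsilon$. That term only enters when we pass from $S_\sigma$ to $S_{\min}$.

**Theorem 1.** *Under SA1 and SA2, let $\ell,\tau_d,\varepsilon>0$ and $\mu\in(0,1]$. Let $q$ be a solution to (1) for a càdlàg input. If $q(0,0)\in\mathcal C$, then for all $(t,j)\in\operatorname{dom}q$,*

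$$|\hat S(t,j)-S_{\min}(t)|\le c_1|e(0,0)|_\infty\exp(-\beta t)+\frac{\varepsilon}{a_1}+\frac{\tau_d}{a_1}\,d\,M(t). \tag{11}$$

*Consequently, the bound of [1, Theorem 1] holds, namely*

$$\begin{aligned}
|\hat S(t,j)-S_{\min}(t)|\le{}&\Big(\frac{\sqrt N}{a_1}+c_1\Big)|e(0,0)|\exp(-bt)+\Big(\frac1{a_1}+c_3\Big)\varepsilon\\
&+\Big(\frac{\sqrt N\tau_d}{a_1}+c_4\Big)d\,\|U\|_{(t,j)},
\end{aligned} \tag{12}$$

*where $a:=\min\{\ell a_1,\frac1{\tau_d}\}$, $b:=\min\{\frac1{2\tau_d},\frac a2\}$, $c_3:=\frac4{a_1}$ and $c_4:=\frac2{a_1}\sqrt{\tau_d/a}$. If $q(0,0)\notin\mathcal C$, both bounds hold for all $(t,j)\in\operatorname{dom}q$ other than $(0,0)$.* □

**Remark 1.** In [1], solutions start in $\mathcal C\cup\mathcal D$ and it is stated that $\mathcal D\subset\mathcal C$. Under that premise $q(0,0)\in\mathcal C$, and Theorem 1 contains [1, Theorem 1] with no exception. With the sets (7) read literally, however, the inclusion fails for $N\ge3$. Section VI shows that (12) can then be false at $(0,0)$, so the exception in Theorem 1 cannot be removed. □

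### B. Proofs

*1) Proof of Proposition 1.* By (2), (4) and (5),

$$\dot w_i=-\frac{w_i}{\tau_d}+\Big(\frac1{\tau_d}-\frac1{\tau_{d,i}}\Big)U_i .$$

Variation of constants and $\beta\le1/\tau_d$ give $|w_i(t)|\le E\exp(-\beta t)+\tau_d\,d\,M(T)$ on $[0,T]$. Since $(a_1-\beta/\ell)c_1\ge a_1c_1/2\ge1$, it follows from (9) that

$$|w_i|\le a_1\rho+\dot\rho/\ell .$$

By (3), $V(S_i-\rho)+a_1\rho\le V(S_i)\le V(S_i+\rho)-a_1\rho$. Inserting these bounds in (8) yields (10). ∎

*2) Proof of Proposition 2.* We work on $[t_j,t]\times\{j\}$, where $\sigma$ is constant.

The bound holds at $(t_j,j)$. If $j=0$, this is because $E\le\rho(0)$. If $j\ge1$, then $V(\hat S)=z_\sigma$ by (6), so Proposition 1 gives $V(S_\sigma-\rho)\le V(\hat S)\le V(S_\sigma+\rho)$, and $V$ is strictly increasing.

On the flow, $\frac{\mathrm d}{\mathrm dt}(\hat S-S_\sigma)=\ell(z_\sigma-V(\hat S))$ almost everywhere, by (2) and (5). The monotonicity of $V$ and (10) give

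$$\begin{aligned}
\hat S-S_\sigma>\rho\quad&\Longrightarrow\quad\tfrac{\mathrm d}{\mathrm dt}(\hat S-S_\sigma)\le\ell\big(z_\sigma-V(S_\sigma+\rho)\big)\le\dot\rho,\\
S_\sigma-\hat S>\rho\quad&\Longrightarrow\quad\tfrac{\mathrm d}{\mathrm dt}(S_\sigma-\hat S)\le\ell\big(V(S_\sigma-\rho)-z_\sigma\big)\le\dot\rho.
\end{aligned}$$

We conclude by applying Fact 1 to $g=\pm(\hat S-S_\sigma)-\rho$. ∎

*3) Proof of Theorem 1.* Let $(T,J)$ be a hybrid time covered by the statement. Quantities without arguments are evaluated there. Proposition 2 gives the lower bound $\hat S\ge S_\sigma-\rho\ge S_{\min}-\rho$.

For the upper bound, we find a cell $k$ such that

$$\hat S\le S_k+\rho\qquad\text{and}\qquad V(\hat S)\le z_i+\varepsilon\quad\text{for all }i\ne k. \tag{13}$$

If $q(T,J)\in\mathcal C$, then $k=\sigma$ works, by Proposition 2 and (7). Otherwise $I^J$ is a single point, because $\mathcal C$ is closed, and $(T,J)\ne(0,0)$. Hence $(T,J)$ is reached by a jump, and we take $k=\sigma(T,J-1)$. By (6) and the definition of $\mathcal D$,

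$$V(\hat S)=\min_{i\ne k}z_i\le V(\hat S(T,J-1)),$$

so (13) follows from Proposition 2 at $(T,J-1)$.

For $i\ne k$, we now obtain from (13), Proposition 1 and (3) that

$$V(\hat S)\le V(S_i+\rho)+\varepsilon\le V(S_i+\rho+\varepsilon/a_1).$$

Thus $\hat S\le S_i+\rho+\varepsilon/a_1$ for every $i$, including $k$. Altogether,

$$-\rho(T)\le\hat S-S_{\min}\le\rho(T)+\varepsilon/a_1,$$

which proves (11). Finally, each term of (11) is at most the corresponding term of (12), since $|e(0,0)|_\infty\le|e(0,0)|$, $\beta\ge b$ and, by continuity of $U$, $M(t)\le\|U\|_{(t,j)}$. ∎

## VI. Numerical illustration

The estimator is unchanged, so we refer to [1] for simulations. Here we evaluate the constants and give two exact solutions.

*Size of the constants.* The example of [1] has $N=200$, $\ell=2$, $\tau_d=12$ s and $\varepsilon=10^{-3}$. Expressing the SOC as a fraction and voltages in volts, we have $a_1=0.23$ and obtain the following rounded values.

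| | Bound (12), from [1] | Bound (11) |
|---|---|---|
| Coefficient of the initial error | 70.2 | 8.7 |
| Decay rate (s⁻¹) | 1/24 | 1/12 |
| Term in $\varepsilon$ | 2.17% | 0.43% |
| Coefficient of the term in $d$ | 842 | 52 |

*The persistent terms of (11) are attained.* Take $V(s)=a_1s$, a constant current $u\ge0$ and two cells with the same parameters, where $\tau_{d,i}=\theta<\tau_d$ and $C_{d,i}=C_d$. Start at the equilibrium values $U_i=\theta u/C_d$ and $\overline U=\tau_du$. Then $-w_i$ is constant and equal to $h:=(\tau_d-\theta)u/C_d$, and $h=\tau_d\,d\,M(t)$ for $t>0$. Choose initially

$$\sigma=1,\qquad\hat S=S_1+h/a_1,\qquad S_2=S_1-\varepsilon/a_1.$$

Then $z_1=V(\hat S)$ and $z_2=V(\hat S)-\varepsilon$, and the flow preserves these relations. This gives a solution that flows in $\mathcal C$ forever with $\hat S-S_{\min}=(\varepsilon+h)/a_1$. Letting $t\to\infty$, with $u=0$ and then with $u$ large, shows that neither of the coefficients $1/a_1$ and $\tau_d/a_1$ in (11) can be lowered in general.

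*The exception at $(0,0)$ is necessary.* Take $V(s)=a_1s$, $N=3$, $u=0$, $U=0$ and $\overline U=0$. Choose initially

$$\sigma=1,\qquad\hat S=S_1,\qquad S_2=S_1-\varepsilon/a_1,\qquad S_3=S_1-6\varepsilon/a_1.$$

This state belongs to $\mathcal D$ because of cell 2, but not to $\mathcal C$ because of cell 3. The solution jumps to $\sigma=3$ and $\hat S=S_3$, and then flows forever. Since $e(0,0)=0$, the right-hand side of (12) equals $5\varepsilon/a_1$, whereas the error at $(0,0)$ is $6\varepsilon/a_1$.

## VII. Conclusion

We have derived the error bound of [1] from a single enclosure of the OCV estimates, using variation of constants, the monotonicity of the OCV curve and a scalar comparison on one interval of flow. The argument covers every hybrid time of every solution, except the initial time of a solution that starts outside the flow set, where the bound can fail. It also removes the factors $\sqrt N$ and gives the best possible coefficients for the two persistent terms.
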